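# A Short Analysis of Threshold Association Policies for Media Streaming with Poisson Arrivals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a receiver that streams an infinite file from a free and a costly Poisson server, where the free server alone is faster than playback. ParandehGheibi, Médard, Ozdaglar and Shakkottai analyzed the policy that uses the costly server only when the buffer is below a threshold. They gave an explicit threshold that meets a target interruption probability, and bounded the expected cost incurred up to interruption. We give a short proof of both results, with better constants. It applies one drift inequality to two explicit functions and needs no analysis of threshold crossings. The same inequality shows that a threshold policy is exactly optimal whenever the target is strictly above the least achievable interruption probability.

## I. Introduction

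A wireless device can often fetch the same stream from several networks, some free and some charged by usage. Packets arrive at random times, so the playback buffer may run empty. The user can lower this risk by waiting longer before playback or by paying for a second network. A natural rule is to pay only while the buffer is below a threshold. ParandehGheibi, Médard, Ozdaglar and Shakkottai [1] call this the *online risky policy*.

The main result of [1] is a guarantee for this policy, in two parts. An explicit threshold meets the target interruption probability [1, Theorem 5], and the resulting cost obeys explicit bounds [1, Theorem 6]. The proof cuts the trajectory at crossings of the threshold, solves a renewal relation for each quantity, and estimates ratios of expectations under the law of the overshoot. Our aim is to obtain the whole guarantee without these steps.

The argument rests on the fact that the buffer only jumps upward. Take a test function suited to the fast rate below the threshold, and join it to an exponential suited to the slow rate above it. The junction affects the drift only through jumps that cross the threshold from below. The effect has the right sign if the exponential is the smaller function where those jumps land. For the interruption probability, this condition is Bernoulli's inequality. For the cost, it says that a convex function lies below its chord. This gives Theorems 1 and 2, which contain Theorems 5 and 6 of [1].

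The paper [1] also argues that the risky policy is nearly optimal, using an approximate solution of a Hamilton–Jacobi–Bellman (HJB) equation. In Section V, which the main proof does not use, we prove exact optimality for a suitable threshold, provided the target is strictly above the least achievable interruption probability. We also show that the particular switching point asserted in [1, Theorem 7] is not exact in general.

The closest later work is [2], which restates the two theorems with the same constants and proves threshold optimality for a Brownian approximation of the model. Bounding ruin probabilities by martingales is classical [3]. Both [1] and our proof use the exponential and linear martingales of a single server. A piecewise exponential curve close to our first test function also appears in [1, Section V], as an invariant manifold. What we add is the observation that the joined functions satisfy drift inequalities for the Poisson model itself. Processes that change dynamics at a threshold have an exact theory based on scale functions [4], [5], and [6] computes ruin probabilities from the generator for state-dependent rates and exponential jumps. We use none of these results. Section V follows the Lagrangian method for constrained control [7], which is applied to threshold dividend strategies in [8].

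## II. System Model and QoE Metrics

We use the infinite-file model of [1]. Fix rates $1<R_0<R_1$ and let $R_c=R_1-R_0$. The free and costly servers are independent Poisson processes $N$ and $N^c$ of rates $R_0$ and $R_c$. Playback starts with $D>0$ buffered packets and runs at unit rate, so the buffer size is
$$
x_t=D+N_t+\int_0^t u_s\,dN^c_s-t .
$$
Here $u_t=1$ if the costly server is in use, and $u_t=0$ otherwise.

**Definition 1.** A *policy* $\pi$ is a $\{0,1\}$-valued process $(u_t)$ that is predictable for a filtration relative to which $N$ and $N^c$ are Poisson processes. This allows dependence on the history, as well as randomization.

Quality of experience (QoE) is measured by $D$ and the probability of interruption. With $\tau=\inf\{t:x_t\le 0\}$, the interruption probability and the cost are
$$
p^\pi=\mathbf P(\tau<\infty),\qquad J^\pi=\mathbf E\int_0^\tau u_t\,dt .
$$
Nothing is charged after an interruption, as in the proof of [1, Theorem 6] and in [2, Eq. (4)].

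**Definition 2.** A policy is *$(D,\epsilon)$-feasible* if $p^\pi\le\epsilon$.

The function $\alpha/(1-e^{-\alpha})$ increases strictly from $1$ to $\infty$ on $(0,\infty)$. Hence there are unique $0<\alpha_0<\alpha_1$ with
$$
\alpha_i=R_i(1-e^{-\alpha_i}),\qquad i=0,1. \tag{1}
$$
Throughout, we write
$$
a=e^{-\alpha_1D},\qquad \theta=\frac{\alpha_1}{\alpha_0}>1,\qquad c=\frac1{1-e^{-\alpha_0}} .
$$
The region of QoE requirements studied in [1] is
$$
\mathcal R=\{(D,\epsilon):\ e^{-\alpha_1D}\le\epsilon\le e^{-\alpha_0D}\}.
$$

## III. QoE Trade-offs from a Drift Inequality

For $u\in\{0,1\}$, let
$$
L_uf(y)=-f'(y)+R_u\big(f(y+1)-f(y)\big).
$$
Both operators vanish on constants, and (1) says that $L_ie^{-\alpha_iy}=0$. The next lemma is a standard form of Dynkin's formula. It is the only probabilistic step in the paper.

**Lemma 1.** *Let $T,k\ge0$ and $y_t=x_t-T$. Let $f$ be Lipschitz on $[-T,\infty)$, continuously differentiable except possibly at $0$, and such that $f(y)\to0$ as $y\to\infty$. Suppose that under a policy $\pi$, almost surely,*
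$$
L_{u_t}f(y_t)+ku_t\le0\quad\text{for almost all }t<\tau .
$$
*Then, with the convention $0\cdot\infty=0$,*
$$
f(-T)\,p^\pi+kJ^\pi\le f(D-T).
$$
*The same holds with both inequalities reversed, and hence with two equalities.*

*Proof.* The path of $y$ has slope $-1$ between unit jumps, so
$$
f(y_{t\wedge\tau})=f(D-T)-\int_0^{t\wedge\tau}\!f'(y_s)\,ds+\int_0^{t\wedge\tau}\!\big(f(y_{s-}+1)-f(y_{s-})\big)(dN_s+u_s\,dN^c_s).
$$
A bounded predictable process has the same expected integral over $[0,t]$ against a Poisson process of rate $R$ as against $R\,ds$ [9, Chapter II]. Taking expectations and using the hypothesis gives
$$
\mathbf Ef(y_{t\wedge\tau})+k\,\mathbf E\int_0^{t\wedge\tau}u_s\,ds\le f(D-T).
$$
If $\tau<\infty$, then $y_\tau=-T$, because there are no downward jumps. If $\tau=\infty$, then $f(y_t)\to0$, because $x_t\ge D+N_t-t\to\infty$ almost surely. Let $t\to\infty$, using bounded convergence for the first term and monotone convergence for the second. The reversed case is identical. ∎

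**Corollary 1.** *Every policy has $p^\pi\ge a$, with equality for $u\equiv1$.*

*Proof.* Take $T=k=0$ and $f(y)=e^{-\alpha_1y}$ in Lemma 1. We have $L_1f=0$ and $L_0f=R_c(1-e^{-\alpha_1})f\ge0$. ∎

## IV. Design and Analysis of the Online Risky Policy

**Definition 3.** The *online risky policy* $\pi^T$ with threshold $T\in[0,\infty]$ sets $u_t=1$ if $0<x_{t-}<T$, and $u_t=0$ otherwise.

**Lemma 2.** *Let $k\ge0$, and let $\varphi\in C^1(\mathbb R)$ satisfy*
$$
L_1\varphi=-k,\qquad \varphi(y)\ge\varphi(0)e^{-\alpha_0y}\ \text{ for }0\le y\le1 .
$$
*Then for $0\le T<\infty$,*
$$
\varphi(-T)\,p^{\pi^T}+kJ^{\pi^T}\le
\begin{cases}
\varphi(0)e^{-\alpha_0(D-T)},&T\le D,\\
\varphi(D-T),&T\ge D.
\end{cases}
$$

*Proof.* Let $f(y)=\varphi(y)$ for $y\le0$ and $f(y)=\varphi(0)e^{-\alpha_0y}$ for $y\ge0$. For $y>0$ the policy takes $u=0$, and $L_0f(y)=0$. For $-T<y<0$ it takes $u=1$. There $f(y+1)\le\varphi(y+1)$, so $L_1f(y)\le L_1\varphi(y)=-k$. Apply Lemma 1. ∎

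### A. Feasibility

For a parameter $\beta\ge\theta$ and $(D,\epsilon)\in\mathcal R$, put $\bar D=\frac1{\alpha_1}\log\frac\beta\epsilon$ and
$$
T^*=\begin{cases}
\dfrac1{\alpha_1-\alpha_0}\Big[\log\dfrac\beta\epsilon-\alpha_0D\Big],&D\ge\bar D,\\[2ex]
\dfrac1{\alpha_1}\log\dfrac{\epsilon+\beta(1-a)-1}{\epsilon-a},&D\le\bar D,
\end{cases} \tag{2}
$$
with $T^*=\infty$ if $\epsilon=a$. The threshold of [1] is the case
$$
\beta=\beta_0:=\frac{\alpha_1}{\alpha_0(1-\alpha_0/2)},
$$
which requires $\alpha_0<2$ for $\bar D$ to be defined. This choice is allowed here, because $\alpha_0-\alpha_0^2/2\le1-e^{-\alpha_0}\le\alpha_0$ gives
$$
\beta_0\ge\alpha_1c\ge\theta. \tag{3}
$$

We first locate $T^*$ relative to $D$, for $\epsilon>a$. If $D\ge\bar D$, then $\beta a\le\epsilon\le e^{-\alpha_0D}$, and (2) gives $0<T^*\le D$. If $D\le\bar D$, then $\epsilon-a\le(\beta-1)a$, so
$$
e^{\alpha_1T^*}=1+\frac{(\beta-1)(1-a)}{\epsilon-a}\ge\frac1a, \tag{4}
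$$
and $T^*\ge D$.

**Theorem 1** (for $\beta=\beta_0$, this is [1, Theorem 5]). *Let $(D,\epsilon)\in\mathcal R$ and $\beta\ge\theta$. Then $\pi^T$ is $(D,\epsilon)$-feasible for every $T\ge T^*$.*

*Proof.* Corollary 1 covers $T=\infty$, so let $T<\infty$, which forces $\epsilon>a$. Take
$$
\varphi(y)=e^{-\alpha_1y}+\theta-1 .
$$
Then $L_1\varphi=0$. Bernoulli's inequality $z^\theta+\theta-1\ge\theta z$, at $z=e^{-\alpha_0y}$, gives $\varphi(y)\ge\varphi(0)e^{-\alpha_0y}$. Since $\varphi(-T)\ge e^{\alpha_1T}$ and $\varphi(D-T)=a\varphi(-T)+(\theta-1)(1-a)$, Lemma 2 yields
$$
p^{\pi^T}\le
\begin{cases}
\theta e^{-\alpha_0D-(\alpha_1-\alpha_0)T},&T\le D,\\
a+(\theta-1)(1-a)e^{-\alpha_1T},&T\ge D.
\end{cases} \tag{5}
$$

If $D\le\bar D$, then $T\ge T^*\ge D$, and the second line of (5) is at most $\epsilon$ by (4).

If $D\ge\bar D$, the first line is at most $\theta\epsilon/\beta\le\epsilon$ for $T^*\le T\le D$, by (2). The second line is at most $\theta a\le\beta a\le\epsilon$ for $T\ge D$. ∎

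### B. Expected Cost

**Theorem 2** (for $\beta=\beta_0$, (7) is [1, Theorem 6]). *For $0\le T<\infty$,*
$$
(R_1-1)J^{\pi^T}\le
\begin{cases}
c\,e^{-\alpha_0(D-T)},&T\le D,\\
(1-a)(T+c)-D,&T\ge D.
\end{cases} \tag{6}
$$
*In particular, if $(D,\epsilon)\in\mathcal R$ and $\beta\ge\alpha_1c$, then*
$$
J^{\pi^{T^*}}\le
\begin{cases}
\dfrac{\beta}{\alpha_1(R_1-1)}\,e^{-\alpha_0(D-T^*)},&D\ge\bar D,\\[2ex]
\dfrac{1-e^{-\alpha_1D}}{(R_1-1)(1-e^{-\alpha_1T^*})}\Big(T^*+1+\dfrac\beta{\alpha_1}\Big)-\dfrac D{R_1-1},&D\le\bar D.
\end{cases} \tag{7}
$$

*Proof.* Take
$$
\varphi(y)=c-y ,
$$
so that $L_1\varphi=-(R_1-1)$. This line meets the convex function $ce^{-\alpha_0y}$ at $y=0$ and $y=1$, and therefore lies above it on $[0,1]$. By Lemma 2, the quantity $(T+c)p^{\pi^T}+(R_1-1)J^{\pi^T}$ is at most $ce^{-\alpha_0(D-T)}$ if $T\le D$, and at most $T+c-D$ if $T\ge D$. Since $p^{\pi^T}\ge a$ by Corollary 1, we obtain (6).

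If $T^*=\infty$, then (7) is trivial. Otherwise, put $T=T^*$ in (6) and use $c\le\beta/\alpha_1$ and $0<1-e^{-\alpha_1T^*}<1$. ∎

### C. Comparison with the Original Analysis

By (3), this completes the proof of Theorems 5 and 6 of [1]. The original argument uses the exact single-server interruption probability, whose proof is cited from another paper, and a two-sided exit formula. It then needs two renewal relations, moment estimates for the overshoot, and a stochastic comparison to pass from $T^*$ to larger thresholds. Lemmas 1 and 2 replace all of these.

The bounds also improve. The threshold may be designed with $\theta$ in place of $\beta_0$, and the condition $\alpha_0<2$ is then unnecessary. The cost bound (6) has neither the term $+1$ nor the factor $1/(1-e^{-\alpha_1T^*})$ of (7).

## V. Dynamic Programming Approach

Lemma 1 also serves as a verification theorem. We treat the constraint through a Lagrange multiplier, so the buffer size remains the only state variable.

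Define a continuous function $h$ on $\mathbb R$ by
$$
h(y)=e^{-\alpha_0y}\ \ (y\ge0),\qquad h'(y)=R_1\big(h(y+1)-h(y)\big)\ \ (y<0). \tag{8}
$$
This is a linear ordinary differential equation on each of $[-1,0],[-2,-1],\dots$ in turn, so $h$ exists and is unique. Let $H(y)=\int_y^\infty h(s)\,ds$.

**Theorem 3.** *Let $(D,\epsilon)\in\mathcal R$ with $\epsilon>e^{-\alpha_1D}$. There is a finite $T\ge0$ with $h(D-T)=\epsilon\,h(-T)$. For any such $T$, the policy $\pi^T$ is $(D,\epsilon)$-feasible and has the least cost among all $(D,\epsilon)$-feasible policies. This cost is*
$$
\frac{R_0}{R_c}\big(H(D-T)-\epsilon H(-T)\big).
$$

*Proof.* We first show that $h$ is strictly decreasing, and hence positive. The derivative $h'$ is continuous on $(-\infty,0)$, and $h'(0-)<0$. If $h'$ vanished there, it would have a largest zero $z<0$. Then $h$ would decrease strictly on $[z,\infty)$, and (8) would give $h'(z)<0$, a contradiction.

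We have $L_0h=0$ on $(0,\infty)$ and $L_1h=0$ on $(-\infty,0)$. The equality case of Lemma 1 gives
$$
p^{\pi^T}=\frac{h(D-T)}{h(-T)} .
$$
This ratio is continuous in $T$. It equals $e^{-\alpha_0D}\ge\epsilon$ at $T=0$, and by Theorem 1 it is at most $\epsilon$ at the finite threshold $T^*$. So $p^{\pi^T}=\epsilon$ for some $T$. Fix any such $T$.

Let $A(y)=\int_y^{y+1}h(s)\,ds$, which is decreasing, and note that $L_uH=h-R_uA$. For $y\ge0$, (1) gives $h=R_0A$. Put $k=R_cA(0)=R_c/R_0$. For $y\le0$, (8) shows that $h-R_1A$ is constant, and its value at $0$ is $-k$. Therefore
$$
\begin{aligned}
y\ge0:&\qquad L_0H=0, && L_1H+k=R_c\big(A(0)-A(y)\big)\ge0,\\
y\le0:&\qquad L_1H+k=0, && L_0H=R_c\big(A(y)-A(0)\big)\ge0 .
\end{aligned}
$$
Thus $H$ solves the HJB equation $\min_u\{L_uH+ku\}=0$, and the action of $\pi^T$ attains the minimum. By Lemma 1, every policy $\pi$ satisfies
$$
H(-T)\,p^\pi+kJ^\pi\ \ge\ H(D-T)\ =\ H(-T)\,\epsilon+kJ^{\pi^T}.
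$$
If $p^\pi\le\epsilon$, it follows that $J^\pi\ge J^{\pi^T}$. The equality on the right gives the cost. ∎

For $\epsilon>e^{-\alpha_0D}$, the policy $\pi^0$ is feasible and costs nothing, so it is optimal.

**Remark.** Theorem 3 takes the place of [1, Theorem 7], which does not hold as literally stated. That theorem concerns a candidate value function $\bar V$, which for $x\ge\frac1{\alpha_1}\log\frac\theta p$ is
$$
\bar V(x,p)=\frac{e^{-\alpha_0(x-T(x,p))}}{\alpha_0(1-\alpha_0/2)(R_1-1)},\qquad T(x,p)=\frac{\log(\theta/p)-\alpha_0x}{\alpha_1-\alpha_0}.
$$
It asserts that minimizing $u+R_uQ(\hat p)$ over $u$ and $\hat p$, where
$$
Q(\hat p)=(p-\hat p)\,\partial_p\bar V(x,p)+\bar V(x+1,\hat p)-\bar V(x,p),
$$
produces the risky policy with threshold $T(D,\epsilon)$.

Take $R_0=2$ and $R_1=3$, so that $3/2<\alpha_0<2$. Take $(x,p)=(D,\epsilon)$, with $\epsilon$ small and $D$ slightly above $\frac1{\alpha_1}\log\frac\theta\epsilon$. Then $(D,\epsilon)\in\mathcal R$, and $x-T(x,p)$ is positive and as small as we wish. Since $T(x+1,pe^{-\alpha_0})=T(x,p)$ and $\partial_p\bar V<0$,
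$$
Q(pe^{-\alpha_0})\le-(1-e^{-\alpha_0})\bar V(x,p)=-\frac{e^{-\alpha_0(x-T(x,p))}}{2(2-\alpha_0)}<-1 .
$$
As $R_c=1$, no minimizer has $u=0$, although the buffer is above $T(D,\epsilon)$. This is consistent with [1] presenting $\bar V$ as an approximate solution.

## VI. Conclusions and Future Work

The feasibility and cost guarantees of [1] follow from one drift inequality and two elementary convexity bounds. A third test function shows that a risky policy is optimal for every target strictly above $e^{-\alpha_1D}$.

All of these results assume an infinite file and Poisson arrivals with $R_0>1$. For a finite file, the best action may depend on the amount left to download. For a Markov-modulated channel, it may depend on the channel state. It would be useful to know whether equally simple test functions exist in those settings.
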